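# The Breakdown Point of Annealed Tilted Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted empirical risk minimization (TERM) suppresses outliers when the tilt is negative, but the objective is then non-convex. The solution used in practice is obtained by annealing: one starts at the ERM solution and follows a local minimum while lowering the tilt. Since a single outlier can ruin the starting point, we ask how many outliers the end point tolerates. We answer this exactly for linear regression with Gaussian features and corrupted responses. The breakdown point is $1/(1+2e^{-3/2})\approx0.691$ for oblivious corruptions, $1/(1+\sqrt{27/(2\pi e)})\approx0.443$ when an adversary chooses the corrupted values, and about $0.2145$ when it also chooses their positions. Below these thresholds, gradient descent with a geometric tilt schedule recovers the model from $O(d)$ samples. Above them, explicit attacks lead slow annealing to a distant local minimum. All three thresholds are smaller than those of the global TERM minimizer, and also smaller than those of convex $L_1$ regression. At the population level, we further show that no choice of losses lets annealing beat $L_1$ regression against the strongest adversary.

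## 1 Introduction

Given losses $f_i(\theta)$, empirical risk minimization (ERM) minimizes $\overline R(\theta)=\frac1N\sum_i f_i(\theta)$. Li, Beirami, Sanjabi and Smith [1] study the $t$-tilted loss

$$\widetilde R(t;\theta):=\frac1t\log\Big(\frac1N\sum_{i\in[N]}e^{tf_i(\theta)}\Big),\qquad \widetilde R(0;\theta):=\overline R(\theta).\tag{1}$$

For $t<0$ it down-weights large losses and may have many local minima. To select one, [1, Appendix H] lowers $t$ gradually from $0$ and keeps the solution continuous. We call this *annealed TERM*.

The experiments in [1] show good fits under 80% random noise and poor fits under 40% structured noise. Breakdown results for global minimizers do not settle what to expect, because annealing need not find one. This raises the question: *what is the breakdown point of the solution that annealing finds?*

We study this question for $f_i(\theta)=\frac12(y_i-x_i^\top\theta)^2$, where

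$$y_i=x_i^\top\theta^*+\xi_i+b_i,\qquad x_i\overset{\text{iid}}{\sim}\mathcal N(0,I_d).\tag{2}$$

The noise $\xi$ is arbitrary subject to $\frac1N\sum_i\xi_i^2\le\sigma^2$. The corruption $b$ is supported on a set $S$ with $|S|\le\epsilon N$. We consider three standard adversaries.

*(a) Oblivious:* the vector $b$ is fixed before the features are drawn.

*(b) Partially adaptive:* the set $S$ is fixed in advance, but the values $b_i$ may depend on the data.

*(c) Fully adaptive:* both $S$ and $b$ may depend on the data.

| Adversary | Earlier guarantee for annealed exponential weights [3] | **Annealed TERM (exact)** | $L_1$ regression | Global TERM minimizer |
|---|---|---|---|---|
| Oblivious | 0.18 | **0.691** | 1 | 1 |
| Partially adaptive | 0.18 | **0.443** | 1/2 | 1/2 |
| Fully adaptive | 0.0036 | **0.2145** | 0.239 | 1/2 |

*Table 1: Tolerable fractions of corrupted responses. The last two columns are baselines (Appendix F).*

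**Contributions.** We determine the three breakdown points by proving recovery guarantees and matching attacks (Section 2). The attacks work in every dimension and allow the solver to jump when its local minimum disappears. We then show that the $L_1$ threshold limits annealing for a general class of losses (Section 3). Proofs are in the appendix.

## 2 Annealed TERM: Thresholds & Interpretations

We call $h=|t|^{-1/2}$ the *scale* of a tilt $t<0$, and write $\theta_0$ for the ERM solution. A *$q$-schedule* ending at $t$ is a sequence of tilts $t_k=-h_k^{-2}$ with

$$(1-q)h_k\le h_{k+1}\le h_k,\qquad t_n=t,\qquad \overline R(\theta^*)\le q^2h_1^2 .$$

The last condition says that the first tilt is close to $0$. A continuous curve of local minima need not exist, so we allow three forms of annealing.

**Definition 1.** A *continuation* to $t<0$ is any of the following.

1. A *path*: a continuous map $\tau\mapsto\theta(\tau)$ on $[t,0]$, where $\theta(\tau)$ is a local minimizer of $\widetilde R(\tau;\cdot)$.
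2. *Warm starts*: along a $q$-schedule, $\theta_k$ is a limit point of the gradient flow of $\widetilde R(t_k;\cdot)$. The flow starts at a non-stationary point within distance $qh_k$ of $\theta_{k-1}$, normally $\theta_{k-1}$ itself.
3. A *descent*: along a $q$-schedule, $\theta_k=\theta_{k-1}-\alpha\nabla\widetilde R(t_k;\theta_{k-1})$. This is the batch solver of [1] with a decreasing tilt.

Warm starts are *$C$-slow* if $q\le1/C$. A descent is $C$-slow if $0<\alpha\le1/C$ and $q\le\alpha/C$. Every path is $C$-slow.

**The thresholds.** Let $Z$ be the absolute value of a standard normal variable, and put

$$\psi(s):=s\,e^{(1-s^2)/2},\qquad G_c(r):=\mathbb E[Z\psi(rZ);\,Z\le c].$$

Let $c_*$ be the solution of

$$\max_{r>0}G_c(r)=\mathbb E[Z;\,Z>c].\tag{3}$$

It is unique, since the left side increases from $0$ and the right side decreases to $0$. Numerically, $c_*\approx1.241$. For the three adversaries, define $\epsilon_\star$ to be, respectively,

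$$\epsilon_{\rm ob}=\frac1{1+2e^{-3/2}},\qquad \epsilon_{\rm pa}=\frac1{1+\sqrt{27/(2\pi e)}},\qquad \epsilon_{\rm fa}=\mathbb P(Z>c_*).$$

**Theorem 1 (Recovery; proof in Appendix C).** *Fix an adversary and $\epsilon<\epsilon_\star$. There is $C=C(\epsilon)$ such that, if $N\ge Cd$, the following holds with probability at least $1-e^{-N/C}$. For every $t<0$ with $|t|^{-1/2}\ge C\sigma$, every $C$-slow continuation to $t$ ends at a point $\theta$ with*

$$\|\theta-\theta^*\|\le1.2\,|t|^{-1/2}.$$

With a geometric schedule, a descent takes $O_\epsilon(\log(2+|t|\overline R(\theta^*)))$ steps, each of cost $O(Nd)$. It reaches error $O_\epsilon(\sigma)$, and converges linearly to $\theta^*$ if $\sigma=0$.

**Theorem 2 (Breakdown; proof in Appendices D and E).** *Fix an adversary, $\epsilon\in(\epsilon_\star,1)$ and $L\ge1$, and let $\sigma=0$. There is $C=C(\epsilon,L)$ such that, for every $t<0$ and $N\ge Cd$, the adversary can ensure the following with probability at least $1-e^{-N/C}$. Every $C$-slow continuation to $t$ ends at a point $\theta$ with*

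$$\|\theta-\theta^*\|\ge L\,|t|^{-1/2}.$$

*For the oblivious adversary, this is asserted for paths and warm starts only.*

Thus $\epsilon_\star$ is the breakdown point in the limit of large $N/d$ and slow annealing. It does not depend on the final tilt.

**(Interpretation 1) A balance of forces.** The negative gradient of (1) is a positive multiple of

$$F(\theta,h):=\frac1N\sum_i x_i\,\psi\Big(\frac{y_i-x_i^\top\theta}{h}\Big).\tag{4}$$

Annealing succeeds if $F$ points inward on the spheres $\|\theta-\theta^*\|=rh$, because these spheres shrink to $\theta^*$. Equation (3) balances the inward pull of the clean samples, at the best radius, against the largest possible outward pull.

**(Interpretation 2) Why $L_1$ regression does better.** Under the $L_1$ loss, every sample with a nonzero residual pulls at full strength. Under TERM, only a residual of size exactly $h$ does. An adaptive adversary can give all outliers this residual, whereas the clean residuals are spread out.

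**(Interpretation 3) Winning at one scale is enough.** The outliers cannot pull at full strength at every scale, so one might expect Theorem 1 to be loose. However, they only need full strength when the solution crosses the critical sphere. We show that the responses which are optimal at that moment also bring the solution to the sphere and prevent its return.

## 3 Annealing Extended: Other Losses

A different family of losses might narrow the gap to $L_1$ regression. Against the fully adaptive adversary, it cannot reverse it. Call a measurable $\omega:\mathbb R\to\mathbb R$ a *score* if it is odd, grows at most linearly, is nonnegative on $(0,\infty)$, and is positive on some interval $(0,s_0)$. The derivatives of the squared, Huber, Cauchy, Geman–McClure, Tukey and truncated squared losses are scores at every scale.

**Theorem 3 (Proof in Appendix F).** *Let $\mathbb P(Z>\sqrt{2\log2})<\epsilon<1$, where the left side is about $0.239$, and let $M>0$. There is a law of $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $\mathbb P(y\ne x^\top\theta^*)=\epsilon$ such that, for every score $\omega$,*

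$$e_1^\top\mathbb E[x\,\omega(y-x^\top\theta)]>0\quad\text{whenever }e_1^\top(\theta-\theta^*)=M.$$

*The population least squares solution lies in the half-space $e_1^\top(\theta-\theta^*)>M$. No continuous curve of population stationary points, and no concatenation of population gradient flows, can leave this half-space, however the score is varied.*

## 4 Related Work

**Tilted and exponential losses.** The theory of TERM is developed in [1, 2], and Aminian et al. [4] bound its risk under distribution shift. In our setting, negative tilting is equivalent to the Welsch, or exponential squared, loss [5]. Zhang et al. [6] analyze its landscape at a fixed scale under small contamination. Hammouda et al. [7] obtain optimal error rates by initializing at the $L_1$ estimator. These results do not identify the local minimum reached from least squares.

**Annealing.** The idea goes back to graduated non-convexity [8] and has been applied to redescending M-estimators [9]. The closest work is that of Mukhoty, Dey and Kar [3]. They anneal the same exponential weights, using weighted least squares steps where we use gradient steps, and prove the guarantees in Table 1. Keeping the iterate in a shrinking ball is also their proof strategy. Recovery under a constant fraction of outliers is known for annealed $L_1$ and $L_p$ weights as well [10, 11]. These are sufficient conditions. We know of no earlier exact threshold or matching attack for an annealed redescending estimator.

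**Convex thresholds and tools.** The $L_1$ threshold $0.239$, and the role of the largest projections as the worst set to corrupt, are due to Dwork, McSherry and Talwar [12]; see also [13]. Pesme and Flammarion [14] use the smoothing of a loss by Gaussian features. Our sign-change arguments are classical tools of total positivity [15].

## 5 Conclusion

Annealed TERM tolerates a large fraction of outliers, but its worst-case tolerance is below that of both its own objective and $L_1$ regression. Success under 80% noise, as observed in [1], must in our model depend on the noise distribution when the local minimum is tracked faithfully.

Our results have four limits. The constants are specific to Gaussian features. Theorem 2 lets $N/d$ grow with the error it forces. Its oblivious case does not cover descents, which may linger near an unstable point. Theorem 3 is a population statement.

# Appendix

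## A Notation & Basic Properties

By translation we take $\theta^*=0$. Let $\mathcal B(r)$ be the closed ball of radius $r$ about $0$, and $\widehat\Sigma=\frac1N\sum_ix_ix_i^\top$. Let $\phi$ be the standard normal density and $\chi(s)=s\phi(s)$. Differentiating (1) gives

$$-\nabla\widetilde R(t;\theta)=\frac{h}{\sqrt e\,P(\theta,h)}F(\theta,h),\qquad P(\theta,h):=\frac1N\sum_ie^{-f_i(\theta)/h^2}.\tag{5}$$

**Lemma 1.** *(i) $|\psi|\le1$ and $-2/e\le\psi'\le\sqrt e$, with $\psi'(\sqrt3)=-2/e$. (ii) $\psi'(s)\ge1-s^2$. (iii) $\psi(s)\ge1-\frac65(s-1)^2$. (iv) $s(1+\psi(s))$ is increasing on $[0,\infty)$.*

*Proof.* Parts (i) and (ii) follow from $\psi'(s)=(1-s^2)e^{(1-s^2)/2}$. The extrema of $\psi''$ are at $s^2=3\pm\sqrt6$, which gives $|\psi''|<2.4$. Taylor's theorem at $s=1$ yields (iii). The derivative in (iv) is $1+s(2-s^2)e^{(1-s^2)/2}$. Its minimum, at $s^2=(5+\sqrt{17})/2$, exceeds $0.07$. ∎

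If $\|\widehat\Sigma-I\|\le0.2$, part (i) and Cauchy–Schwarz give

$$\|F(\theta,h)\|^2\le1.2,\qquad\|F(\theta,h)-F(\theta',h)\|\le2\|\theta-\theta'\|/h.\tag{6}$$

Next, let $z\sim\mathcal N(0,1)$ and $H^2=h^2+s^2$. Then $\mathbb Ee^{-(\rho-sz)^2/2h^2}=(h/H)e^{-\rho^2/2H^2}$. Differentiating in $\rho$ and in $s$ gives

$$\mathbb E\,\psi\Big(\frac{\rho-sz}h\Big)=\frac{h^2}{H^2}\psi\Big(\frac\rho H\Big),\qquad\mathbb E\,z\,\psi\Big(\frac{\rho-sz}h\Big)=-\frac{h^2s}{H^3}\psi'\Big(\frac\rho H\Big).\tag{7}$$

**Lemma 2 (Uniform convergence).** *Let $(x_i,\eta_i)\in\mathbb R^{d+1}$ be independent pairs with $x_i\sim\mathcal N(0,I_d)$, and fix $\mathcal I\subseteq[N]$. For each $\delta>0$ there is $C(\delta)$ such that, if $N\ge Cd$, then with probability at least $1-e^{-N/C}$ we have $\|\widehat\Sigma-I\|\le\delta$ and*

$$\Big|\frac1N\sum_{i\in\mathcal I}(\zeta_i-\mathbb E\zeta_i)\Big|\le\delta,\qquad\zeta_i=(x_i^\top v)^j\,\omega(l(x_i,\eta_i)).$$

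*This holds simultaneously for $j\in\{0,1,2\}$, unit vectors $v$, affine functions $l$, and functions $\omega$ with supremum norm and total variation at most $10$.*

*Proof.* Intersections of two half-spaces have VC dimension $O(d)$. The expected uniform deviation over such sets, normalized by $N$, is therefore $O(\sqrt{d/N})$ [16, Theorem 8.3.23]. The symmetrization proof of that bound uses only independence. By the bounded differences inequality, for any $\delta'>0$ the deviation is at most $\delta'$ with the required probability, for both $\mathcal I$ and $[N]$. The same is true of $\|\widehat\Sigma-I\|$ [16, Theorem 4.6.1].

Let $z_i=x_i^\top v$, and let $\bar z_i$ be $z_i$ clipped to $[-T,T]$, where $T\ge1$. A function of bounded variation is a constant plus a signed mixture of indicators of half-lines. So, with $\bar z_i$ in place of $z_i$, the deviation is $O(T^2\delta')$.

Finally, $|z_i^j-\bar z_i^j|\le z_i^2-\bar z_i^2$. The average of the right side over $[N]$ is at most $\mathbb E(Z^2-T^2)_++O(T^2\delta')$. Choose $T$ large and then $\delta'$ small. ∎

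**Lemma 3 (Shape of the clean force).** *For $c\in(0,\infty]$, the function $G_c$ has a unique critical point $r_0>0$, which is its maximizer. Moreover,*

$$G_c(\lambda r_0)\le\big(1-\tfrac15(\lambda-1)^2\big)G_c(r_0)\qquad(0\le\lambda\le2.2).$$

*Proof.* Since $G_c$ is positive and vanishes at $0$ and $\infty$, it has a critical point $r_0$. Let $U=r_0^2Z^2$ under the law of $Z$ reweighted by $Z\psi(r_0Z)1\{Z\le c\}$. Its density is $p(u)\propto u^{1/2}e^{-\beta u}1\{u\le r_0^2c^2\}$ for some $\beta>0$, and

$$G_c(\lambda r_0)/G_c(r_0)=\lambda\,\mathbb Ee^{-(\lambda^2-1)U/2}.$$

Criticality at $\lambda=1$ says that $\mathbb EU=1$.

Let $p_0$ be the Gamma density with shape $3/2$ and mean $1$. If $c=\infty$, then $p=p_0$. Otherwise $\{p>p_0\}$ is a bounded interval. For a convex function $k$, let $l$ be the affine function that agrees with $k$ at the ends of this interval. Then $(k-l)(p-p_0)\le0$, and the densities have equal mass and mean, so $\int kp\le\int kp_0$. Hence

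$$\frac{G_c(\lambda r_0)}{G_c(r_0)}\le\Gamma(\lambda):=\lambda\Big(\frac3{2+\lambda^2}\Big)^{3/2}.$$

Direct algebra gives

$$1-\Gamma\ge\frac{1-\Gamma^2}2=\frac{(\lambda-1)^2}2\Big(\frac{\lambda+1}{\lambda^2+2}\Big)^2\frac{\lambda^2+8}{\lambda^2+2}.$$

This is positive for $\lambda\ne1$, so $r_0$ is the unique maximizer. On $[0,2.2]$ the last two fractions are at least $0.467$ and $1.87$, and $0.467^2\cdot1.87/2>1/5$. ∎

**Numerical values.** We have

$$G_c(r)=\sqrt{2e/\pi}\;\frac r{(1+r^2)^{3/2}}\int_0^{c\sqrt{1+r^2}}s^2e^{-s^2/2}\,ds,\qquad\mathbb E[Z;Z>c]=2\phi(c).$$

For $c=\infty$, the maximum is $\sqrt{4e/27}$, attained at $r=1/\sqrt2$. The ratio of the two sides of (3) is about $0.997$ at $c=1.24$ and $1.020$ at $c=1.25$. At $c_*$ the maximizer is about $1.18$.

We write $r_*$ for the maximizer of $G_\infty$ in the partially adaptive case, and of $G_{c_*}$ in the fully adaptive case. In the latter case the proofs use only $1.24\le c_*\le1.25$ and $1.1\le r_*\le1.2$.

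## B Sets That Trap a Continuation

Write $\theta=(a,\theta_\perp)\in\mathbb R\times\mathbb R^{d-1}$. Let $K_h$, for $h$ in an interval $J$, be a family of centered balls, centered shells, or cylinders $\{\ell(h)\le a\le u(h),\ \|\theta_\perp\|\le R(h)\}$. For $0<\gamma\le1\le\Lambda$, call the family a *$(\gamma,\Lambda)$-trap* if:

- its radii and endpoints are $\Lambda$-Lipschitz in $h$;
- its outer radius is at least $h/\Lambda$, and $K_h\subseteq\mathcal B(\Lambda h)$;
- on each closed face of $K_h$, the outward normal component of $F(\cdot,h)$ is at most $-\gamma$.

**Lemma 4.** *Suppose $\|\widehat\Sigma-I\|\le0.2$, $\sigma\le\inf J$, and $(K_h)$ is a $(\gamma,\Lambda)$-trap. There is $C=C(\gamma,\Lambda,\epsilon)$ with the following properties.*

*(i) A $C$-slow path or warm-start sequence that lies in $K_h$ at one scale does so at all later scales in $J$.*

*(ii) Suppose $J=[h_*,\infty)$, the sets are balls or cylinders, and $K_h\supseteq\mathcal B(h/\Lambda)$ whenever $h^2\ge\Lambda^2\overline R(0)$. Then every $C$-slow continuation lies in $K_h$ at each of its scales in $J$.*

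*Proof.* (i) There are no stationary points on the boundary, so a path cannot leave. A gradient flow cannot leave either, since $F$ points inward. Its limit points therefore exist and are stationary. By (6), a stationary point of $K_h$ is at distance at least $\gamma h/2$ from the boundary. If $(\Lambda+1)q<\gamma/2$, the next flow starts in the next set.

(ii) We have $\|\theta_0\|^2\le2\overline R(0)/\lambda_{\min}(\widehat\Sigma)$, so $\|\theta_0\|\le2qh_1$. For $q\le1/(3\Lambda)$, warm starts and descents thus begin in $K_{h_1}$. A path is inside for large $h$, since it tends to $\theta_0$. By (i), only descents remain.

For $\theta\in K_h$, the clean samples satisfy $\frac1N\sum_{i\notin S}2f_i(\theta)\le(1+1.1\Lambda)^2h^2$. Jensen's inequality gives $p_0\le P(\theta,h)\le1$ for some $p_0(\Lambda,\epsilon)>0$. By (5), a step has the form $\theta^+=\theta+\beta hF$. For large $C$,

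$$\beta\le\frac\gamma{8\Lambda},\qquad q\le\frac{\beta\gamma}{4\Lambda}.$$

Consider one defining constraint $g(\theta)\le g_0(h)$, where $g$ is $\pm a$, $\|\theta_\perp\|$ or $\|\theta\|$. If its slack is at least $\gamma h/(4\Lambda)$, then the slack after the step is at least $0.9\beta h$.

Otherwise, moving $\theta$ along $\nabla g$ by at most $\gamma h/4$ reaches the face. By (6), $\langle F,\nabla g\rangle\le-\gamma/2$ at $\theta$. If $g$ is one of the two norms, then $g(\theta)\ge3h/(4\Lambda)$, so the second-order change in $g$ is at most

$$\frac{\beta^2h^2\|F\|^2}{2g(\theta)}\le\frac{\beta\gamma h}{10}.$$

In every case the new slack is at least $\beta\gamma h/4\ge\Lambda qh$. Thus $\theta^+$ lies in both the current set and the next one. ∎

## C Recovery Below the Thresholds

*Proof of Theorem 1.* By Lemma 4(ii), it suffices to show that the balls $\mathcal B(rh)$ form a trap for some $r\in[1/2,1.2]$. Let $\theta=rhv$ with $\|v\|=1$, and put $z_i=x_i^\top v$. By Lemma 1(i),

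$$\langle F(\theta,h),v\rangle\le Y+2\sigma/h,\qquad Y:=\frac1N\sum_iz_i\,\psi(b_i/h-rz_i).$$

We bound $Y$ uniformly in $v$ and $h$ using Lemma 2.

*Oblivious.* Take $r=1$. By (7), the $i$th term has mean $-2^{-3/2}\psi'(b_i/(\sqrt2h))$. Therefore

$$Y\le-2^{-3/2}\big[(1-\epsilon)\sqrt e-2\epsilon/e\big]+\delta.$$

*Partially adaptive.* Take $r=1/\sqrt2$, and bound each corrupted term by $|z_i|$. Applying Lemma 2 to $S$ and to its complement gives

$$Y\le-(1-\epsilon)\sqrt{4e/27}+\epsilon\sqrt{2/\pi}+2\delta.$$

*Fully adaptive.* Take $r=r_*$. The function $k(s)=s(1+\psi(r_*s))$ is increasing by Lemma 1(iv). For every $S$,

$$\begin{aligned}Y&\le-\frac1N\sum_iz_i\psi(r_*z_i)+\frac1N\sum_{i\in S}k(|z_i|)\\&\le-\frac1N\sum_iz_i\psi(r_*z_i)+\epsilon k(c_*)+\frac1N\sum_i\big(k(|z_i|)-k(c_*)\big)1\{|z_i|>c_*\}.\end{aligned}$$

By Lemma 2 and (3), this is at most $-(\epsilon_{\rm fa}-\epsilon)k(c_*)+O(\delta)$.

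In each case the main term is negative when $\epsilon<\epsilon_\star$. Taking $\delta$ and $\sigma/h$ small gives a trap with $\gamma=\gamma(\epsilon)$ and $\Lambda=2$. ∎

## D Breakdown Under the Adaptive Adversaries

Multiplying all responses by $M>0$ multiplies scales and continuations by $M$, and leaves $\alpha$ and $q$ unchanged. It therefore suffices to prove Theorem 2 for one final scale $h_*$, which may depend on $\epsilon$ and $L$.

### D.1 The attack

Let $z_i$ be the first coordinate of $x_i$. The adversary sets

$$y_i=r_*z_i+\operatorname{sign}(z_i)\qquad(i\in S).\tag{8}$$

The partially adaptive adversary uses a fixed set $S$. The fully adaptive adversary corrupts the samples with $|z_i|$ above a cutoff.

In the population, let $O$ be the event that a sample is corrupted. It is independent of $Z$ in the first case and an upper tail of $Z$ in the second. Put $G(r)=\mathbb E[Z\psi(rZ);O^c]$, $w=a-r_*$ and $H^2=h^2+\|\theta_\perp\|^2$. By (7), the population version of $F$ is

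$$\overline F(\theta,h)=\Big(\frac{h^2}{H^2}A(a,H),\ -\frac{h^2}{H^3}B(a,H)\,\theta_\perp\Big),\tag{9}$$

where

$$\begin{aligned}A(a,H)&=\mathbb E\big[Z\psi\big(\tfrac{1-wZ}H\big);O\big]-G(a/H),\\B(a,H)&=\mathbb E\big[\psi'\big(\tfrac{1-wZ}H\big);O\big]+\mathbb E\big[\psi'(aZ/H);O^c\big].\end{aligned}$$

We first work exactly at the threshold, $\mathbb P(O)=\epsilon_\star$. There

$$W:=\mathbb E[Z;O]=G(r_*).$$

Given $O$, the variable $Z$ has the law of $Z$ given $Z>c$, where $c=0$ or $c=c_*$. Its first three moments are

$$m_1=2\phi(c)/\mathbb P(Z>c),\qquad m_2=1+cm_1,\qquad m_3=(c^2+2)m_1.$$

With $\mu$ and $w_0$ as in Table 2, define $H_0=1-\mu/3$ and

$$\begin{aligned}Q(w)&=\mathbb E[(1-wZ)^2\mid O]=1-2m_1w+m_2w^2,\\V&=\mathbb E[Z(Z-\mu)^2\mid O]/m_1=(c-\mu)^2+2-2\mu/m_1.\end{aligned}$$

| | $\mu$ | $w_0$ | $H_0$ | $m_1$ | $m_2$ | $Q(1/3)$ | $Q(w_0)$ | $V$ |
|---|---|---|---|---|---|---|---|---|
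| Partially adaptive | 0.7 | 1 | 23/30 | $\sqrt{2/\pi}$ | 1 | ≤ 0.580 | ≤ 0.41 | ≤ 0.736 |
| Fully adaptive | 1.2 | 5/6 | 3/5 | [1.72, 1.73] | ≤ 3.17 | ≤ 0.21 | ≤ 0.34 | ≤ 0.62 |

*Table 2: Constants for the two attacks.*

In both rows,

$$6V<(\mu+1/r_*)^2,\qquad\frac{r_*+1/3}{r_*H_0}\le2.2,\tag{10}$$

$$\max\{Q(\tfrac13),Q(w_0)\}\le H_0^2,\qquad m_2\le4,\qquad2m_1w_0\ge1,\qquad m_1/r_*>2/e.\tag{11}$$

We will trap the solution between the two walls

$$\ell(H)=\max\Big\{r_*+\min\Big(\frac13,\frac{1-H}\mu\Big),\,-r_*H\Big\},\qquad u(H)=r_*+\max\{w_0,H/2\}.$$

As $H$ decreases, the lower wall moves past the true parameter and stops at $a_0:=r_*+1/3>1$.

### D.2 The force on the walls

**Lemma 5 (Lower wall).** *$A(\ell(H),H)>0$ for all $H\ne1$, and $A(\ell(1),1)=0$.*

*Proof.* Let $a=\ell(H)$. If $a\le0$, the corrupted samples contribute positively to $A$ and the clean samples nonnegatively. So assume $a>0$.

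*Case 1: $H\ge H_0$.* Here $w=(1-H)/\mu$. Put $\lambda=a/(r_*H)$, which lies in $(0,2.2]$ by (10). Direct substitution gives

$$\lambda-1=\Big(\frac1H-1\Big)\Big(1+\frac1{\mu r_*}\Big),\qquad\frac{1-wZ}H-1=(\lambda-1)\frac{\mu-Z}{\mu+1/r_*}.$$

By Lemmas 1(iii) and 3,

$$A(a,H)\ge\frac W5(\lambda-1)^2\Big(1-\frac{6V}{(\mu+1/r_*)^2}\Big).$$

By (10), this is positive unless $H=1$. At $H=1$ we have $A=W-G(r_*)=0$.

*Case 2: $H<H_0$.* Here $a=a_0$. Grouping the samples by the size $s/3$ of their residual gives

$$A(a_0,H)=2\int_0^\infty\psi\Big(\frac s{3H}\Big)\nu(s)\,ds,$$

$$\nu(s)=\pi_1\big[\chi(3-s)1\{s<3-c\}-\chi(3+s)\big]-\frac{\pi_0}{3a_0}\chi\Big(\frac s{3a_0}\Big)1\{s\le3a_0\bar c\}.$$

The triple $(\pi_1,\pi_0,\bar c)$ equals $(\epsilon_{\rm pa},1-\epsilon_{\rm pa},\infty)$ for the partially adaptive adversary and $(1,1,c_*)$ for the fully adaptive one. We claim that $\nu$ changes sign once, from positive to negative.

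Let $D(s)=\chi(3-s)-\chi(3+s)=\int_{3-s}^{3+s}\phi''$. Then $D(s)\ge0.06s$ on $[0,2.5]$:

- On $[0,0.6]$, convexity of $\phi''$ on $[2.4,\infty)$ gives $D(s)\ge2s\phi''(3)\ge0.07s$.
- On $[0.6,1.5]$, we have $D'(s)\ge\phi''(3-s)\ge0.1$.
- On $[1.5,2.5]$, we have $D(s)\ge\chi(0.5)-\chi(4.5)>0.17$.

Since $\pi_0/\pi_1<1.26$ and $a_0>1$, the clean term in $\nu$ has size at most $0.056\,\pi_1s$. So $\nu>0$ for $0<s<\min(2.5,3-c)$. Clearly $\nu<0$ for $s\ge3-c$. This proves the claim when $c=c_*$. When $c=0$, note also that on $[2.5,3]$ the function $D$ decreases and $\chi(s/3a_0)$ increases, so $\nu$ decreases there.

Let $s_0$ be the sign change, and let $\beta=(H^{-2}-H_0^{-2})/18>0$. Then $(e^{-\beta s^2}-e^{-\beta s_0^2})\nu(s)\ge0$. Integrating against $se^{-s^2/(18H_0^2)}$ gives

$$H\,A(a_0,H)\ge e^{-\beta s_0^2}H_0\,A(a_0,H_0),$$

which is positive by Case 1. ∎

**Lemma 6 (Upper wall).** *$A(a,H)<0$ for all $H>0$ and $a\ge r_*+w_0$.*

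*Proof.* The clean term is negative. In the fully adaptive case, $1-wZ<0$ on $O$ because $w_0c_*>1$. In the partially adaptive case, put $p=1/w\le1$ and pair the values $Z=p\pm s$, which have opposite residuals. For $0<s<p$,

$$\frac{\chi(p+s)}{\chi(p-s)}=\frac{p+s}{p-s}e^{-2ps}\ge e^{2s/p-2ps}\ge1.$$

So the negative residual has the larger weight in each pair. The unpaired values $Z>2p$ also have negative residuals. ∎

**Lemma 7 (No sideways escape).** *$B(a,H)>0$ whenever $H\ge H_0$ and $\ell(H)\le a\le u(H)$.*

*Proof.* Let $r=|a|/H$. Integration by parts shows that the clean term of $B$ is at least

$$G(r)/r=\sqrt e\,\mathbb E[Z^2e^{-r^2Z^2/2};O^c],$$

which is positive and decreasing in $r$.

If $w\le0$, then $H\ge1$ and $r\le r_*$. By Lemma 1(i) and (11),

$$B\ge G(r_*)/r_*-2\epsilon_\star/e=\epsilon_\star(m_1/r_*-2/e)>0.$$

If $w\ge0$, Lemma 1(ii) bounds the corrupted term below by $\epsilon_\star(1-Q(w)/H^2)$. It suffices to show $\sqrt{Q(w)}\le H$ on

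$$\max\{0,(1-H)/\mu\}\le w\le\max\{w_0,H/2\}.$$

The function $\sqrt Q$ is convex, so we check the endpoints. Since $\sqrt{Q(0)}=1$ and $\sqrt{Q(1/3)}\le1-\mu/3$, we have $\sqrt{Q(w)}\le1-\mu w$ on $[0,1/3]$. This handles the left endpoint. For the right endpoint, (11) gives $Q(w_0)\le H^2$. If $H/2\ge w_0$, it also gives $Q(H/2)=1-m_1H+m_2H^2/4\le H^2$. ∎

### D.3 Proof of Theorem 2 for the adaptive adversaries

Take $h_*=1/(2L)<H_0$. For $h\ge h_*$ and $\kappa\ge0$, define

$$K_h=\big\{\ell(h)\le a\le u(h),\ \ h^2+\|\theta_\perp\|^2\le(1+\kappa)^2\max(h,H_0)^2\big\}.$$

First let $\kappa=0$. The functions $\ell$ and $u$ are constant on $(0,H_0]$. By Lemmas 5–7, we have $A<0$ on the upper face and $B>0$ on the lateral face. We also have $A>0$ on the lower face, except at $(a,H)=(r_*,1)$, where $A=0$. For $d=1$ there is no lateral face.

To make these inequalities uniform, regard $A$ and $B$ as functions of $a/H$, $1/H$ and $\mathbb P(O)$. They do not depend on $d$, and they extend continuously to $1/H=0$. There, with $p=a/H$,

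$$A=-\sqrt e\,p\,(1+p^2)^{-3/2},\qquad B=\sqrt e\,(1+p^2)^{-3/2}.$$

As $h\to\infty$, the ratio $\ell(h)/h$ has a negative limit and $u(h)/h\to1/2$. The inequalities therefore remain strict at $h=\infty$, and we may treat $[h_*,\infty]$ as compact.

Now raise $\mathbb P(O)$ slightly to $\epsilon'\in(\epsilon_\star,\epsilon)$, keeping $r_*$, $\ell$ and $u$ fixed. Near $(r_*,1)$ this strictly increases $A$, because the newly corrupted samples change from a negative total contribution to a positive one. Elsewhere the inequalities persist by compactness. All of them are now strict, so they also persist for some $\kappa>0$.

For this $\kappa$, the ratio $h/H$ is bounded below on $K_h$, and $\|\theta_\perp\|/H$ is bounded below on the lateral face. By (9), the outward component of $\overline F$ is at most $-2\gamma$ on every face, for some $\gamma(\epsilon,L)>0$.

Apply (8) to the first $\lfloor\epsilon'N\rfloor$ samples, or to those with $|z_i|>c'$, where $\mathbb P(Z>c')=\epsilon'$. By Lemma 2, with the required probability,

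$$0.2N\le|S|\le\epsilon N,\qquad\sup_{\theta,h}\|F-\overline F\|\le\gamma.$$

Thus $(K_h)$ is a $(\gamma,\Lambda)$-trap for some $\Lambda(\epsilon,L)$. For large $h$, the set $K_h$ contains a centered ball of radius proportional to $h$. Also $\overline R(0)\ge|S|/(2N)\ge0.1$. After enlarging $\Lambda$, Lemma 4(ii) applies. Every slow continuation ends with $a\ge\ell(h_*)>1>Lh_*$. ∎

## E Breakdown Under the Oblivious Adversary

*Proof of Theorem 2, oblivious case.* We rescale as in Appendix D. Set $b_i=1$ on a fixed set of $\lfloor\epsilon N\rfloor$ samples. By (7), now with $H^2=h^2+\|\theta\|^2$, the population field is

$$\overline F(\theta,h)=-\frac{h^2}{H^3}B(H)\,\theta,\qquad B(H)=(1-\epsilon)\sqrt e+\epsilon\,\psi'(1/H).$$

For $H\ge1$ we have $B(H)\ge(1-\epsilon)\sqrt e$. Since $\epsilon>\epsilon_{\rm ob}$, we have $B(H_1)<0$ at $H_1=1/\sqrt3$. Choose $0<h_-<h_+<H_1$ such that $B<0$ on $[h_-,H_1]$. Put $h_*=\min\{h_-,1/(4L)\}$.

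By Lemma 2 with small $\delta$, both of the following families are traps:

$$\mathcal B(\max(h,1))\quad(h\ge h_*),\qquad\Big\{\sqrt{H_1^2-h^2}\le\|\theta\|\le1\Big\}\quad(h_*\le h\le h_+).$$

By Lemma 4(ii), a slow path or warm-start sequence stays in the balls. Since $\overline R(0)$ is bounded below, for small $q$ it also visits a scale $h\in[h_-,h_+]$. Let $\theta$ be its position there. This is a stationary point, and we claim it lies in the shell.

Otherwise $H\le H_1$. Then $B(H)$ is bounded away from zero, and $\|\overline F(\theta,h)\|=O(\delta)$, so $\|\theta\|=O(\delta)$. Consider the Jacobian

$$h\nabla_\theta F=-\frac1N\sum_ix_ix_i^\top\psi'\Big(\frac{y_i-x_i^\top\theta}h\Big).$$

Its population version equals $-B(h)I\succ0$ at the origin, and changes by at most $5\|\theta\|/h$ in operator norm. By Lemma 2 with $j=2$, the Jacobian at $\theta$ is positive definite for small $\delta$. By (5), $\theta$ is then a strict local maximizer of $\widetilde R$. Such a point is neither a local minimizer nor a limit point of a nonconstant gradient flow. This proves the claim.

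By Lemma 4(i), the continuation remains in the shells. It ends with $\|\theta\|\ge\sqrt{1/3-1/16}>1/2>Lh_*$. ∎

## F Other Losses & Baselines

*Proof of Theorem 3.* Choose $c$ with $\mathbb P(Z>c)=\epsilon$. Since $c<\sqrt{2\log2}$,

$$\lambda:=\frac{\phi(c)}{\phi(0)-\phi(c)}>1.$$

Define a decreasing bijection $T:(c,\infty)\to(0,c)$ by $\phi(0)-\phi(T(s))=\phi(s)/\lambda$. It maps the measure $\chi(s)\,ds$ on $(c,\infty)$ to $\lambda\chi(s)\,ds$ on $(0,c)$. With $z=e_1^\top x$, set

$$y=M\big(z+\operatorname{sign}(z)\,T(|z|)\big)\quad\text{if }|z|>c,\qquad y=0\quad\text{otherwise}.$$

Fix $\theta=(M,\theta_\perp)$, and let $\bar\omega(\rho)=\mathbb E\,\omega(\rho-\|\theta_\perp\|z')$ with $z'\sim\mathcal N(0,1)$. This function is odd. If $\theta_\perp=0$, it equals $\omega$. Otherwise it is positive on $(0,\infty)$, because a normal density centered at $\rho>0$ is larger at $s>0$ than at $-s$. Therefore

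$$\begin{aligned}\mathbb E[z\,\omega(y-x^\top\theta)]&=2\int_c^\infty\bar\omega(MT(s))\chi(s)\,ds-2\int_0^c\bar\omega(Ms)\chi(s)\,ds\\&=2(\lambda-1)\int_0^c\bar\omega(Ms)\chi(s)\,ds>0.\end{aligned}$$

For $\omega(s)=s$, the field is $\theta_{\rm LS}-\theta$, so the least squares solution has first coordinate greater than $M$. The hyperplane contains no stationary point for any score, and every gradient flow on it points into the half-space $a>M$. ∎

**The baselines in Table 1.** Take $\sigma=0$. The global TERM minimizer maximizes $P(\cdot,h)$, and $P(0,h)\ge1-\epsilon$. Lemma 2 gives

$$P(\theta,h)\le\epsilon+(1+\|\theta\|^2/h^2)^{-1/2}+\delta.$$

For the oblivious adversary, the identity preceding (7) lets us drop the term $\epsilon$. So the error is $O_\epsilon(h)$ for $\epsilon<1/2$, and for all $\epsilon<1$ in the oblivious case.

For $L_1$ regression, the derivative at $0$ in a unit direction $v$ is

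$$\frac1N\sum_{i:\,b_i=0}|x_i^\top v|-\frac1N\sum_i\operatorname{sign}(b_i)\,x_i^\top v.$$

By Lemma 2, this is at least $(1-\epsilon)\sqrt{2/\pi}-2\delta$ in the oblivious case and $(1-2\epsilon)\sqrt{2/\pi}-2\delta$ in the partially adaptive case. The fully adaptive value is from [12, 13]. For $\epsilon>1/2$, either adaptive adversary can make a majority of the samples fit another model exactly, which defeats both estimators.
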